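# Show Your Work! A Proof of Connectivity Can Cost Quadratically More Thought Than the Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning model can be scored on its final answer, or on whether its chain of thought contains a checkable proof. Mirtaheri et al. use both scores for connectivity in graphs with two identical components, and they model a chain of length $q$ as an algorithm making $q$ vertex queries. We ask how much longer a chain must be to prove the answer than to know it, and show that the worst-case gap is quadratic when polynomially many samples are allowed. On every such graph with $n$ vertices and bounded degree, a chain of length $q$ with constant advantage can be converted into a chain of length $\tilde O(q^2)$ that reveals a path within $O(n)$ samples. One sample suffices if the chain is told which vertex is the twin of the source. Conversely, for every $\delta>0$ there are tasks that can be decided at length $q$, but on which every chain of length $q^{2-\delta}$ needs $\exp(n^{\Omega(1)})$ samples to reveal a path.

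## 1 Introduction

Mirtaheri, Edelman, Jelassi, Malach and Boix-Adserà [MEJ+25] compare sequential and parallel test-time scaling on a connectivity task. The input graph has two identical components, and the model must say which of two targets is reachable from a source. Their experiments score a chain of thought (CoT) in two ways.

1. The **decision** score checks the final answer. This is all that majority voting uses.
2. The **evidence** score checks that the CoT exhibits a route from the source to a target. Their best-of-$N$ method relies on this check.

For the graphs they analyze, the two scores go together. In particular, their bound for bridge graphs uses the fact that a search growing from the source cannot beat chance until it reaches a target.

Their general Vertex Query Model also allows a chain to query vertices it has never seen, and such a chain can reason by exclusion. If two explorations reach different copies of the same landmark, they lie in different components. A sequence of these deductions can settle the answer without producing a path. This leads to our question:

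> *If a short chain of thought knows the answer, how long must a chain be to prove it?*

### 1.1 Our contributions

We determine the worst-case cost of evidence, up to logarithmic factors, when polynomially many parallel samples are allowed.

**Quadratic length always suffices.** We give a black-box conversion from decisions to evidence for every bounded-degree graph with two identical components (Theorem 1). It runs the deciding chain $\tilde O(q)$ times with weakly correlated random choices and takes the union of the revealed edges. It needs the ID of one additional vertex, which $O(n)$ samples can guess.

**Quadratic length is sometimes necessary.** We construct bounded-degree tasks of polynomial size on which a polynomial saving in length costs exponentially many samples (Theorem 2). On these tasks one chain of length $q$ is 99% accurate. Yet best-of-$N$ with a path verifier stays essentially at chance at length $q^{2-\delta}$, for every polynomial $N$ and every choice of chain.

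**Related work.** Appendix C discusses earlier work and the origins of the techniques.

## 2 Graph reasoning tasks

We use the $(s,t_1,t_2)$-connectivity problem of [MEJ+25] with an arbitrary graph as the repeated component. Logarithms are base 2 unless written $\ln$.

**Definition 1 (Twin task).** A *template* is a connected graph $H$ on a vertex set $V$, with distinct vertices $s,t\in V$. Its instance is the disjoint union $G=H\times\{0,1\}$, which has $n=2|V|$ vertices. The vertex $(v,\sigma)$ has *position* $v$ and *sign* $\sigma$, and its *twin* is $(v,1-\sigma)$.

The source is $(s,0)$. The targets $t_1,t_2$ are $(t,0),(t,1)$ in uniformly random order. Vertices receive IDs through a uniformly random bijection with $[n]$. A *twin task* is a distribution over templates of the same size.

Two-path graphs and bridge graphs are examples.

**Definition 2 (Chains in the Vertex Query Model).** A *chain of length $q$* is a randomized algorithm that receives $n$ and the IDs of the source and targets, makes at most $q$ queries, and outputs a target. A query names an ID and returns the set of IDs of its neighbors. It is a *guess* if that ID has not appeared before.

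The *decision accuracy* is the probability that the output is the reachable target. The *evidence accuracy* is the probability that the revealed edges contain a path from the source to a target. *Best-of-$N$ finds evidence* if at least one of $N$ independent executions on the same labeled instance reveals such a path.

This agrees with the evidence criterion of [MEJ+25] up to a constant factor in length. A written route can be revealed by querying its vertices, and a path revealed by $q$ queries has at most $2q$ edges.

The assumption of identical components is essential. If one component is a path and the other is a ladder, comparing degrees decides the task in $O(1)$ queries, although a proof may need $\Omega(n)$.

## 3 The gap between decision and evidence

### 3.1 Converting decisions into evidence

Any gap has to come from guesses.

**Proposition 1.** *On any twin task, a chain that never guesses has decision accuracy at most $\frac12$ plus its evidence accuracy.*

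For general chains we lose a quadratic factor.

**Theorem 1 (Quadratic length suffices).** *Let $\mathcal A$ be a chain of length $q\ge1$, let $0<\varepsilon\le\frac12$, and let $\Delta\geq 1$. There is a chain $\mathcal B$ of length*

$$O\!\left(q^2\varepsilon^{-2}\log^{12}(q/\varepsilon)+\Delta q\right)$$

*that uses $\mathcal A$ as a black box and has the following properties. Take any template of maximum degree at most $\Delta$ on which $\mathcal A$ has decision accuracy at least $\frac12+\varepsilon$.*

- ***With the twin of the source:*** *if $\mathcal B$ is given the ID of $(s,1)$, its evidence accuracy is at least $0.99$.*
- ***Without it:*** *if $\mathcal B$ picks this ID at random, best-of-$5n$ finds evidence with probability at least $0.99$.*

**Proof ingredients.** Regard the guesses of $\mathcal A$ as random starting points. For every cut of the starting points that separates the source from the targets, explorations from the two sides must meet with probability at least the advantage. Otherwise we could exchange the two components on one side without the chain noticing.

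These meetings occur in both components, and we need to collect enough of them in one. Reusing the starting points makes meetings accumulate, and a set of $O(q)$ points can undergo only $O(q)$ mergers. The difficulty is that a meeting of two explorations may depend on all the other guesses. We therefore reuse only a $1/\mathrm{polylog}(q/\varepsilon)$ fraction of the points in each run. Reverse hypercontractivity shows that this much reuse cannot suppress the meetings we need. The proof is in Appendix A.

### 3.2 A matching separation

**Theorem 2 (Quadratic length is necessary).** *Let $w\ge16$ be a power of two and let $1\le m\le w$. There is a twin task with $n=w^{\Theta(1)}$ vertices and maximum degree at most $7$ such that:*

- ***Deciding succeeds:*** *some chain of length $O(mw\log^3w)$ has decision accuracy at least $0.99$ on every template in the support.*
- ***Proving fails:*** *every chain of length at most $w^2$ has evidence accuracy at most $2^{-m}$, even if it is given the twin of the source.*

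**Corollary 1.** *For every $\delta\in(0,1)$ there is an infinite family of bounded-degree twin tasks, each decided with accuracy $0.99$ at some length $q=n^{\Theta(1)}$, with the following property. To find evidence with probability $2/3$, best-of-$N$ needs only $N=O(n)$ at length $\tilde O(q^2)$, but needs $N=\exp(n^{\Omega(1)})$ at length $q^{2-\delta}$.*

*Proof.* Take $m=\lceil w^{\delta/4}\rceil$ in Theorem 2. Then $q^{2-\delta}\le w^2$ for large $w$, so at that length best-of-$N$ finds evidence with probability at most $N2^{-m}$. The upper bound is Theorem 1. ∎

Taking $m=\log^2w$ instead shows that superpolynomially many samples are needed at some length $\Omega(q^2/\log^{10}q)$.

**Proof ingredients.** The graph contains many *couriers*, which are easy to reach by guessing and hard to reach by walking. A courier leads to landmarks through passages that are easy to traverse in only one direction.

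To use the passages, a chain must commit to $w$ couriers in each of $\Theta(\log w)$ layers, at a cost of $\tilde\Theta(w)$ queries. One random committed courier per layer is then unlocked. Comparing the landmarks they reach gives the answer, whichever components they lie in. A path, however, needs couriers that all lie in the source's component, and assembling one takes $\Omega(w)$ commitments. We place $m$ such stages in series. The proof is in Appendix B.

## 4 Discussion

Requiring a verifiable path can create a threshold in sequential scale far above the length needed to answer correctly. For twin tasks with polynomially many samples, that threshold is at most quadratically higher, up to logarithmic factors. The runs inside Theorem 1 share randomness but never communicate, so they can be executed in parallel if the verifier may combine their edges.

Our results concern the Vertex Query Model, and we make no claim about trained transformers. Two questions remain open. First, we do not know whether a *single* chain of length $\mathrm{poly}(q)$ can always find a path without being told the twin of the source. Second, Theorem 2 uses a random template, and the gap may be smaller when the template is fixed and known.

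## References

- [ABK16] S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.
- [AGJL23] N. Alon, A. Grønlund, S. F. Jørgensen, K. G. Larsen. Sublinear time shortest path in expander graphs. arXiv:2307.06113.
- [BHRS25] A. Blum, D. Hsu, C. Rashtchian, D. Saless. Prior knowledge makes it possible: from sublinear graph algorithms to LLM test-time methods. arXiv:2510.16609.
- [CCD+03] A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. Spielman. Exponential algorithmic speedup by a quantum walk. STOC 2003.
- [CCG22] A. Childs, M. Coudron, A. S. Gilani. Quantum algorithms and the power of forgetting. arXiv:2211.12447.
- [Dam89] I. Damgård. A design principle for hash functions. CRYPTO 1989.
- [HL26] J. Holm, D. R. Lolck. Deterministic distributed graph connectivity sketching: beating the naive sketch. arXiv:2611.32155.
- [Kil92] J. Kilian. A note on efficient zero-knowledge proofs and arguments. STOC 1992.
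- [KKT95] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. J. ACM, 1995.
- [MEJ+25] P. Mirtaheri, E. Edelman, S. Jelassi, E. Malach, E. Boix-Adserà. Let me think! A long chain-of-thought can be worth exponentially many short ones. arXiv:2505.21825.
- [Mer89] R. Merkle. One way hash functions and DES. CRYPTO 1989.
- [Mic00] S. Micali. Computationally sound proofs. SIAM J. Comput., 2000.
- [MOS13] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. Geom. Funct. Anal., 2013. arXiv:1108.1210.
- [NRS99] N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. SIAM J. Comput., 1999.
- [TSSN26] K. Tomlinson, T. Schnabel, A. Swaminathan, J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909.

## Appendix A Converting decisions into evidence

### A.1 Preliminaries: runs and cuts

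Fix a template and write $\Omega=V\times\{0,1\}$. Until the end of this appendix we assume that the four *terminals* $(s,0),(s,1),(t,0),(t,1)$ are available. We extend $\mathcal A$ arbitrarily so that it is defined on every sequence of answers.

A *run with seed* $y\in\Omega^J$ simulates $\mathcal A$ as follows.

- It chooses independent uniform signs $\sigma_s,\sigma_t$. It presents $(s,\sigma_s)$ as the source, $(t,\sigma_t)$ as $t_1$, and $(t,1-\sigma_t)$ as $t_2$. This does not require knowing which target is reachable.
- When a vertex is first shown to $\mathcal A$, it receives a uniformly random unused *private ID* in $[n]$.
- When $\mathcal A$ guesses an unused private ID, the run reads further entries of $y$ until it finds a vertex with no private ID. That vertex receives the guessed ID and is queried.
- If the seed or the private IDs run out, the run outputs a random target.

The run is *correct* if it outputs $t_1$ exactly when $\sigma_s=\sigma_t$. With an infinite i.i.d. uniform seed, this is an exact simulation of $\mathcal A$ on a randomly labeled instance.

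The *anchors* are the $J$ seed indices and the four terminals. For a terminal $a$, put $y_a=a$. A set of revealed edges *joins* anchors $a,a'$ if $y_a$ and $y_{a'}$ are equal or are connected by those edges.

**Lemma 1 (Cut lemma).** *Fix positions $x\in V^J$ and give the seed entries independent uniform signs. Let $\mathrm{acc}(x)$ be the probability that the run is correct. Let $X$ be a set of anchors containing both copies of $s$ and neither copy of $t$. Then, with probability at least $\mathrm{acc}(x)-\frac12$, the run joins its source or a seed index in $X$ to an anchor outside $X$.*

*Proof.* Take two disjoint copies $G',G''$ of $G$. Define a *split run* on $G'\sqcup G''$ by placing the source and the seed entries indexed by $X$ in $G'$, and the targets and remaining seed entries in $G''$.

Exchanging the two components of $G''$ is an automorphism. It flips $\sigma_t$ and the seed signs outside $X$, and it preserves the law of everything that $\mathcal A$ sees. Hence the split run is correct with probability exactly $\frac12$.

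Couple the split and real runs using the same coins. Call a vertex *touched* if it is an input, an inspected seed entry, or a returned neighbor. In the split run, each touched vertex is connected by revealed edges to an input or a seed entry on its own side.

The two runs agree until some vertex of $G$ has been touched in both $G'$ and $G''$. At that step the real run has joined a pair of the required kind. So $\mathrm{acc}(x)-\frac12$ is at most the probability of such a join. ∎

*Proof of Proposition 1.* Apply Lemma 1 with $J=0$ and $X=\{(s,0),(s,1)\}$, and average over templates. ∎

### A.2 Preliminaries: reverse hypercontractivity

A *$\theta$-copy* of $y\in\Omega^d$ keeps each coordinate independently with probability $\theta$, and otherwise resamples it uniformly. Let $T_\theta g(y)$ be the expectation of $g$ on a $\theta$-copy of $y$. Write $\|g\|_p=(\mathbb E g^p)^{1/p}$ under the uniform measure.

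**Proposition 2 ([MOS13, Corollary 1.11]).** *If $g>0$, $r<p<1$ and $0<\theta\le\frac{1-p}{1-r}$, then $\|T_\theta g\|_r\ge\|g\|_p$.*

**Lemma 2.** *Let $0<\eta<1$ and $\theta=(1+2\log(1/\eta))^{-2}$. Let $y$ be uniform and let $z$ be a $\theta$-copy of $y$. If $f,g:\Omega^d\to[0,1]$ both have mean at least $\eta$, then*

$$\mathbb E[f(y)g(z)]\ge\tfrac12\,\mathbb Ef\,\mathbb Eg.$$

*Proof.* By continuity assume $f,g>0$. Put $p=1-\sqrt\theta$ and $r=p/(p-1)$, so that $\frac{1-p}{1-r}=\theta$. The reverse Hölder inequality, Proposition 2, and the bounds $f^p\ge f$ and $g^p\ge g$ give

$$\mathbb E[f\,T_\theta g]\ge\|f\|_p\|T_\theta g\|_r\ge\|f\|_p\|g\|_p\ge(\mathbb Ef\,\mathbb Eg)^{1/p}.$$

Finally, $\frac1p=1+\frac1{2\log(1/\eta)}$ and $(\eta^2)^{1/(2\log(1/\eta))}=\frac12$. ∎

### A.3 The algorithm

If $n<2((\Delta+1)q+3)$, then $\mathcal B$ queries every ID. Otherwise set

$$J=4q+\lceil8\ln(4/\varepsilon)\rceil,\qquad h=\lceil\log(4J/\varepsilon)\rceil,\qquad M=hJ+4,\qquad\eta=\frac{\varepsilon}{4M^2},$$

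$$\theta=(1+2\log(1/\eta))^{-2},\qquad R=\left\lceil\frac{32(J+3)}{\varepsilon\theta^2}\right\rceil,\qquad K=\left\lceil\frac{4h^2\ln(1/\eta)}{\theta^2}\right\rceil.$$

The algorithm has three levels.

- A **batch** with base $y\in\Omega^J$ performs $R$ independent runs. Each uses an independent $\theta$-copy of $y$ as its seed.
- A **trial** samples a pool of independent uniform vertices $Y_{a,j}$, for $a\in[J]$ and $j\in[h]$, and performs $K$ batches. For each batch it chooses independent uniform $j_a\in[h]$ and takes a $\theta$-copy of $(Y_{a,j_a})_{a\in[J]}$ as the base.
- The chain $\mathcal B$ performs $\lceil10/\varepsilon\rceil$ independent trials.

With $\lambda=\log(q/\varepsilon)$ we have $J=O(q\lambda)$, $R=O(q\lambda^5/\varepsilon)$ and $K=O(\lambda^7)$. Each run makes at most $q$ queries, which gives the length in Theorem 1.

A run assigns at most $n/2$ private IDs, so each uniform seed entry is usable with conditional probability at least $\frac12$. By Hoeffding's inequality, a uniform seed runs out with probability at most $e^{-J/8}\le\varepsilon/4$. Therefore

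$$\mathbb E_x[\mathrm{acc}(x)]\ge\tfrac12+\tfrac34\varepsilon.\tag{1}$$

### A.4 Proof of Theorem 1

Let $e$ be a pair of distinct anchors, and let $v$ specify their vertices. Call $(e,v)$ **strong** if a batch with a uniform base $y$, conditioned on $y_e=v$, joins these two anchors of $y$ with probability at least $\frac12$. Otherwise call it **weak**.

Exchanging the components of $G$ preserves the law of a batch, because every run chooses $\sigma_s,\sigma_t$ uniformly. Thus a pair is strong if and only if its mirror image is strong. This is where the twin of the source is needed.

**Lemma 3 (Runs rarely join weak pairs).** *The probability $\beta$ that a run with a uniform seed joins some weak pair is at most $\varepsilon/4$.*

*Proof.* Take a uniform base $y$ and perform $R+1$ runs on independent $\theta$-copies of it. Let $E_r$ be the event that run $r$ connects two anchors of $y$ that the earlier runs together do not connect.

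There are $J+4$ anchors, so at most $J+3$ of these events occur. Also, $\Pr[E_r]$ is nonincreasing in $r$: the runs are exchangeable, and omitting an earlier run only enlarges the event. Hence

$$\Pr[E_{R+1}]\le(J+3)/R.$$

Regard the first $R$ runs as a batch, and let $z$ be the seed of the last run. Fix an order on pairs of anchors. *Mark* the first pair $e$, if any, such that $(e,z_e)$ is weak and the last run joins these two anchors of $z$.

For each $(e,v)$ define two functions of the coordinates outside $e$:

$$f_{e,v}(z_{-e})=\Pr[e\text{ is marked}\mid z_e=v,\ z_{-e}],$$

$$g_{e,v}(y_{-e})=\Pr[\text{the batch does not join }e\mid y_e=v,\ y_{-e}].$$

Since $z$ is uniform, $\sum_e\mathbb E_v[\mathbb Ef_{e,v}]=\beta$.

If $\mathbb Ef_{e,v}\ge\eta$, then $(e,v)$ is weak, so $\mathbb Eg_{e,v}>\frac12$ and Lemma 2 applies. It follows that in every case

$$\mathbb E[g_{e,v}(y_{-e})f_{e,v}(z_{-e})]\ge\tfrac14(\mathbb Ef_{e,v}-\eta).$$

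For each $e$, consider the event that the seed coordinates in $e$ are kept when forming $z$, that $e$ is marked, and that the batch does not join $e$. These events are disjoint, and each implies $E_{R+1}$. The coordinates are kept with probability at least $\theta^2$, and the batch and the last run are independent given $y,z$. There are at most $M^2/2$ pairs, so

$$\frac{J+3}{R}\ge\frac{\theta^2}{4}\left(\beta-\frac{\eta M^2}{2}\right).$$

Our choices of $R$ and $\eta$ give $\beta\le\varepsilon/8+\varepsilon/8$. ∎

For $x\in V^J$, consider the anchors $(x_1,0),\dots,(x_J,0),(s,0),(t,0)$. Call $x$ **linked** if a sequence of strong pairs among them leads from $(s,0)$ to $(t,0)$.

**Lemma 4.** *A uniform $x\in V^J$ is linked with probability at least $\varepsilon$.*

*Proof.* Suppose $x$ is not linked. Let $X$ consist of $(s,1)$ and the anchors reachable from $(s,0)$ by these strong pairs. Now give the seed uniform signs. By Lemma 1, the run joins a pair crossing $X$ with probability at least $\mathrm{acc}(x)-\frac12$.

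A joined pair lies in one component. If its sign is $0$, it is weak by the definition of $X$. If its sign is $1$, its mirror image also crosses $X$, so it is again weak. By Lemma 3 and (1),

$$\frac\varepsilon4\ge\mathbb E_x\!\left[\left(\mathrm{acc}(x)-\tfrac12\right)\mathbf 1_{x\text{ not linked}}\right]\ge\frac{3\varepsilon}4-\frac12\Pr[x\text{ linked}].\qquad∎$$

**Lemma 5 (A trial joins all strong pairs).** *Consider the $M$ pool entries and terminals, regarding $Y_{a,j}$ as a value of anchor $a$. With probability at least $1-\varepsilon/4$, the trial connects every two of them that form a strong pair.*

*Proof.* Fix two of them belonging to distinct anchors, and condition on values that make the pair strong. A batch chooses and keeps both with probability at least $(\theta/h)^2$. Terminals are always present.

Given that both are chosen and kept, let $\varphi(Y')$ be the probability that the batch joins them. It depends only on the pool entries $Y'$ belonging to the other anchors. Let $S=\{Y':\varphi(Y')<\frac14\}$.

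We claim that $\Pr[S]<\eta$. Suppose not, and fix the choices $j_a$ for the other anchors. Let $f$ be the conditional probability of $S$ given the chosen entries. Let $g$ be the probability that the batch joins the pair, given the rest of its base. Then $\mathbb Ef=\Pr[S]$ and $\mathbb Eg\ge\frac12$. Applying Lemma 2 and averaging over the choices gives $\mathbb E[\mathbf 1_S\varphi]\ge\frac14\Pr[S]$. This contradicts the definition of $S$.

Given a pool outside $S$, the batches are independent, and each joins the pair with probability at least $\theta^2/(4h^2)$. All $K$ of them fail with probability at most $\eta$. A union bound over pairs gives failure probability at most $(M^2/2)\cdot2\eta=\varepsilon/4$. ∎

*Proof of Theorem 1.* Except with probability $J2^{-h}\le\varepsilon/4$, every $a\in[J]$ has a pool entry of sign $0$. Given this, the positions of the first such entries form a uniform element of $V^J$. By Lemmas 4 and 5, a trial connects $(s,0)$ to $(t,0)$ with probability at least $\varepsilon-\varepsilon/4-\varepsilon/4=\varepsilon/2$. All trials fail with probability at most $e^{-5}<0.01$.

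This holds for every fixed labeling, since the runs use private IDs. If $\mathcal B$ picks the ID of $(s,1)$ uniformly, it keeps the same query budget and succeeds with probability at least $0.99/n$. Then $5n$ independent executions all fail with probability at most $e^{-4.95}<0.01$. ∎

## Appendix B Separation between decision and evidence

### B.1 The construction

Set

$$k=2\log w,\qquad P=kw,\qquad b=6\log w,\qquad\Sigma=\{0,1\}^b,\qquad Q=w^2.$$

Note that $k\ge8$ and $|\Sigma|\ge256Q^2$. Identify each *site* $p\in[P]$ with a pair $(i,j)\in[k]\times[w]$, called its layer and column.

**The skeleton.** We first describe a multigraph of *nodes* and *links*. It has *junctions* $z_0,\dots,z_m$, a *library* attached to $z_0$, and an independent *stage* between each two consecutive junctions. A stage contains:

- a *courier* $x=(p,u)$ for every site $p$ and name $u\in\Sigma$;
- a *hub* $(\rho,i)$ for every $\rho\in\Sigma$ and $1\le i<k$.

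We write $(\rho,0)$ and $(\rho,k)$ for the left and right junctions of the stage. Each stage has the following independent uniform data:

- columns $c_i(\rho)\in[w]$, for $i\in[k]$ and $\rho\in\Sigma$;
- functions $F_p:\Sigma^2\to\Sigma$, for $p\in[2P]$;
- keys $\kappa(\rho,p,a)\in\Sigma$, for $\rho,a\in\Sigma$ and $0\le p<2P$;
- passwords $\pi(\rho,x)\in\Sigma$, for each $\rho$ and courier $x$.

A courier at site $(i,j)$ is *selected by* $\rho$ if $c_i(\rho)=j$. In that case it has a link to $(\rho,i-1)$ and a link to $(\rho,i)$.

We condition each stage on every site being selected by some $\rho$, which makes the skeleton connected. This event has probability at least $1-P(1-1/w)^{|\Sigma|}\ge\frac12$.

**The table.** Each stage has a table with addresses $(\rho,p,a,u,y)$, where $p\in[2P]$ and the other fields lie in $\Sigma$. The entry always contains $F_p(a,u)$. The address is *accepted* if

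$$p=2P\ \text{ and }\ F_p(a,u)=\rho,\qquad\text{or}\qquad p<2P\ \text{ and }\ y=\kappa(\rho,p,F_p(a,u)).$$

An accepted entry also contains the key $\kappa(\rho,p-1,a)$. If $p\le P$, it further contains the password $\pi(\rho,(p,u))$.

**Trees.** Replace every node by a complete binary tree of a common depth $D=O(\log w)$, large enough for the following assignments.

- The library has one leaf for each stage and table address. Its root is adjacent to the root of $z_0$.
- A courier has one leaf for each pair in $\Sigma^2$.
- In a hub or junction, the subtrees rooted at depth $D-b$ are called *valves*. One valve is reserved for each triple (stage, $\rho$, courier).

A link of courier $x$ arising from $\rho$ becomes an edge from the leaf $(\rho,\pi(\rho,x))$ of $x$ to the leftmost leaf of the corresponding valve. Thus each valve receives at most one link. Let $s$ and $t$ be the roots of $z_0$ and $z_m$.

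**Tags.** Give each tree vertex a tag of a common length $T=O(\log w)$. The tag records its node, its depth, and its path from the root. Inside a valve, *only the path to the root of the valve is recorded*. The tag of a library leaf also records its table entry.

To encode the tags in the graph, attach to each tree vertex three pendant leaves and a path $g_1,\dots,g_{2T+1}$. For each $i\in[T]$, attach one more leaf to $g_{2i-1}$ or to $g_{2i}$, according to bit $i$ of the tag.

This completes $H$. Tree vertices have degree between $5$ and $7$, and all other vertices have degree at most $3$. So from any vertex, $O(\log w)$ queries find the associated tree vertex and read its tag. Every node contributes the same number of vertices, the vertex set does not depend on the random data, and $n=w^{\Theta(1)}$.

### B.2 Deciding succeeds

At least half of the nodes are couriers. The chain samples $\lceil2mP\ln(100mP)\rceil$ uniform IDs and reads their tags. With probability at least $0.99$, it obtains a copy of some courier $(p,u_p)$ for every site of every stage.

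In each stage, put $a_0=0^b$, and put $u_p=0^b$ for $p>P$. The chain uses the table to compute $a_p=F_p(a_{p-1},u_p)$ for $p=1,\dots,2P$, and sets $\rho=a_{2P}$. It then looks up $(\rho,p,a_{p-1},u_p,y)$ for $p=2P,\dots,1$. The first $y$ is arbitrary, and each later $y$ is the key just returned. All these addresses are accepted, so the chain learns the passwords of its $P$ couriers for $\rho$.

In each sampled courier, it walks to the leaf given by $\rho$ and the password. Exactly one courier per layer has links there. The chain follows both links and climbs to the roots of the trees they enter.

Over all stages, this gives a sequence of $mk$ courier copies. Consecutive couriers reach the root of the same node, each in its own component. The two IDs agree exactly when the couriers have the same sign. In the same way, the chain compares the first courier with the source and the last courier with $t_1$. It outputs $t_1$ exactly when the number of disagreements is even, which is the correct answer.

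Each walk in a tree costs $O(DT)=O(\log^2w)$ queries. The total length is $O(mP\log^2w)=O(mw\log^3w)$.

### B.3 A game for one stage

The leaves of a valve are interchangeable, including their tags. We may therefore move the end of each link to a uniform leaf of its valve, *independently in the two components*, without changing the law of the labeled instance. Call this leaf the *entry point* of that copy of the valve. Give valves without links dummy entry points.

Keys, passwords and entry points are called *secrets*. They are independent, and each is uniform on a set of size $|\Sigma|$.

In the *stage game*, each courier $x$ also has a hidden independent uniform sign $\mathrm{sg}(x)$. The player may make $Q$ draws, and a total of $Q$ lookups and probes.

- A **draw** returns a uniform courier, without its sign.
- A **lookup** returns a table entry.
- A **probe** names a leaf in copy $\mathrm{sg}(x)$ of a courier $x$, or a leaf in a specified copy of one of the stage's valves. It returns the link edges at that leaf, with their endpoints and sign.

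The player wins if any of the following happens:

- **(a)** the same courier is drawn twice;
- **(b)** a valve probe finds a link edge that no earlier probe returned;
- **(c)** the returned link edges of sign $0$ connect the two junctions in the skeleton.

**Lemma 6.** *Every player wins the stage game with probability at most $\frac12$.*

*Proof.* It suffices to prove the bound $\frac14$ without the conditioning that makes the skeleton connected.

*Step 1: removing accidents.* Modify the game so that any move that needs to match a secret not yet shown gets the negative answer: the address is not accepted, or no link is found. In the modified game, the unshown secrets are uniform given everything else. Each move tests at most one secret, so the two games differ with probability at most $Q/|\Sigma|$. Outcome (b) is impossible in the modified game. Outcome (a) has probability at most $Q^2/|\Sigma|$.

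A *hash accident* occurs if the first evaluation of some $F_p(a,u)$ returns either an earlier $F$-value, or the $\rho$-field or $a$-field of the current or an earlier lookup. This has probability at most $3Q^2/|\Sigma|$, and we stop the game if it happens.

These probabilities sum to less than $\frac18$. It remains to bound the probability of (c) in the modified, stopped game by $\frac18$.

*Step 2: the table enforces a commitment.* Fix $\rho$. We claim that for each $p$, all accepted lookups with fields $(\rho,p)$ use the same pair $(a,u)$. We also claim that this $F_p(a,u)$ was evaluated before the first accepted lookup for $\rho$.

For $p=2P$, acceptance means $F_p(a,u)=\rho$, and both claims follow because there is no hash accident.

For $p<2P$, the required key must already have been shown. Hence $F_p(a,u)=a'$, where $(a',u')$ is the unique accepted pair at level $p+1$. Distinct evaluations have distinct values, so $(a,u)$ is unique. Its first evaluation precedes every lookup with $a$-field $a'$, and in particular precedes the first evaluation of $F_{p+1}(a',u')$. The claims follow by downward induction.

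Say that $\rho$ is *opened* when a password $\pi(\rho,\cdot)$ is first shown. At that moment, trace the unique evaluated preimages backward from $\rho$. This determines one *committed* courier $(p,u_p)$ per site; where the trace ends early, choose the remaining couriers arbitrarily. By the claims, passwords for $\rho$ are only ever shown for committed couriers.

Opening $\rho$ requires an accepted lookup with fields $(\rho,p)$ for every $P<p\le2P$. So at most $Q/P\le w/8$ strings are opened. No answer depends on the columns $c_i(\rho)$ before $\rho$ is opened.

Call the $r$-th opening *round $r$*, and write $\rho_r$ for its string. Add dummy rounds with fresh columns so that there are exactly $L=w/8$ rounds. Let $x_{r,i}$ be the committed courier at site $(i,c_i(\rho_r))$, and call $(r,i)$ its *cell*. Every returned link joins some $x_{r,i}$ to $(\rho_r,i-1)$ or $(\rho_r,i)$. The signs of other couriers affect no answer.

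At each opening, expose the columns and signs of that round's cells, one layer at a time. Given the past, the next column is uniform. With probability at least $1-L/w=\frac78$ it is new for its layer, and then its courier has a fresh uniform sign. So, given the past:

- the courier in a cell has sign $0$ with probability at most $\frac18+\frac7{16}=\frac9{16}$;
- it equals the courier in a specified earlier cell with probability at most $1/w$.

*Step 3: counting paths.* If (c) holds, take a simple path between the junctions. Its first $k$ couriers $v_1,\dots,v_k$ are distinct and have sign $0$. Their layers satisfy $i_1=1$ and $|i_{\ell+1}-i_\ell|=1$. The hub between $v_\ell$ and $v_{\ell+1}$ belongs to a round $r_\ell$, with

$$v_\ell=x_{r_\ell,i_\ell},\qquad v_{\ell+1}=x_{r_\ell,i_{\ell+1}}.$$

Call the sequence of rounds and layers a *pattern*. Call $\ell\in\{2,\dots,k-1\}$ a *switch* if $r_\ell\ne r_{\ell-1}$. A pattern assigns two cells to $v_\ell$ at a switch, and one cell otherwise. The cells for different $\ell$ are distinct, since the couriers are distinct.

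For each $\ell$, the earliest assigned cell must hold a courier of sign $0$. At a switch, the later cell must repeat that courier. By Step 2, a fixed pattern with $d$ switches occurs with probability at most $(9/16)^kw^{-d}$.

There are $L$ choices for $r_1$, and $i_2=2$. At a non-switch the next step is forced, because the path is simple. At a switch there are at most $2L$ choices. Therefore

$$\Pr[\text{(c)}]\le L\left(\frac9{16}\right)^k\left(1+\frac{2L}{w}\right)^{k-2}\le\frac w8\left(\frac{45}{64}\right)^k\le\frac w8\,2^{-k/2}=\frac18.\qquad∎$$

### B.4 Proving fails

Given a chain of length $Q$, we describe a player who simulates it while playing all $m$ stage games. Once a game is won, all of its hidden data are disclosed, and the player makes no further moves in it.

The player assigns uniform unused IDs to vertices as they appear. For each such vertex it records the node, the place within that node, and the sign. In a stage not yet won, the chain sees only the copy $\mathrm{sg}(x)$ of each drawn courier $x$, and sees no undrawn courier. The player records $\mathrm{sg}(x)$ symbolically. It knows all other signs, so it can always tell whether two vertices are equal. It can also supply the twin of the source.

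To simulate a guess, the player samples uniform vertices until it obtains an unseen one. If a sample falls among the couriers of a stage not yet won, it makes a draw.

- A courier $x$ drawn for the first time receives the sign $\mathrm{sg}(x)$, which is still uniform. The sampled vertex is then unseen.
- A repeated courier wins that game. The player gives this sample a fresh uniform sign and continues using the disclosed data.

Thus each query causes at most one draw in each game.

The neighbors of a queried vertex are determined by public data, with two exceptions. A leaf that could carry a link needs one probe, and a vertex encoding the tag of a library leaf needs one lookup. A probe can lead to a previously unseen courier copy only through outcome (b), which wins the game. So the simulation is exact and respects the budget of every game.

Suppose the chain reveals a path from the source to a target. This path has sign $0$ and crosses every stage through that stage's links. In any stage not won by (a) or (b), it produces outcome (c). Hence the player wins all $m$ games.

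Finally, let $W_j$ be the optimal conditional probability of winning game $j$ from its current history and remaining budget, with $W_j=1$ once the game is won. Given the joint history, the hidden data of different games remain independent. A move changes only one $W_j$ and does not increase its conditional expectation. Thus $\prod_jW_j$ is a supermartingale. By Lemma 6 its initial value is at most $2^{-m}$, and it equals $1$ when all games are won. The evidence accuracy is therefore at most $2^{-m}$. Together with Section B.2, this proves Theorem 2. ∎

## Appendix C Further related work

**Query models for reasoning.** The task, the Vertex Query Model and the two scores come from [MEJ+25]. Proposition 1 extends an observation in their proof for bridge graphs to searches that may also start at the targets. Path-finding with the same type of query is studied for expanders and random graphs in [AGJL23], and [BHRS25] relates sublinear path-finding to test-time methods. Token lower bounds for reachability in a different model appear in [TSSN26]. We know of no earlier general upper bound or separation between decision and evidence on twin tasks.

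**Deciding versus finding.** The closest phenomenon we know is quantum. A quantum walk finds the exit of a welded tree [CCD+03], while a natural class of quantum algorithms cannot efficiently find a path to it [CCG22]. Like our valves, welded trees rely on branches that cannot be told apart locally.

Classical self-reductions for connectivity, such as the sketching reduction of [HL26], run a decision procedure on modified graphs. That approach is unavailable here, since the chain is only assumed to work on random labelings of the given template.

**Techniques.** The merger count in Lemma 3 follows the idea of the sampling lemma of [KKT95]. Lemma 2 is a direct consequence of [MOS13]. Storing information at addresses that are expensive to learn is the idea behind cheat sheets [ABK16]. Our table uses an iterated hash [Mer89, Dam89] and the commit-then-challenge pattern of [Kil92, Mic00]. The last step of Section B.4 is the product argument for decision trees of [NRS99].
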